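# The Critical Speed Ratio $\sqrt{1+\pi^2}$ for a Range-Only Algorithm of Bypassing a Moving and Deforming Convex Obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The range-only algorithm of Wang, Matveev, and Savkin keeps a differential drive robot at a safe distance from a moving and deforming obstacle. We ask how much faster than the obstacle the robot must be in order to get past it. For a single convex obstacle that has bounded perimeter, keeps clear of the target, and meets the maneuverability assumptions of the algorithm, the critical speed ratio is $\sqrt{1+\pi^2}\approx3.297$. Above this ratio, a suitably tuned controller reaches the target within an explicit time. Below it, every tuning admits a periodically deforming convex obstacle for which an avoidance maneuver never ends. Below the ratio $2.971\ldots$, no deterministic causal controller can guarantee arrival, even with complete information about the current scene.

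## 1 Introduction

A navigation algorithm has to avoid collisions and also to bring the robot to its destination. Among static obstacles, both aims can be met by alternating straight moves with boundary following, as in the Bug algorithms [1]. For robots with a bounded turning rate and range-only sensing, arrival was established for static convex obstacles in [2] and for static mazes in [3].

Conditions for following a moving and deforming boundary were obtained in [4]. On this basis, Wang, Matveev, and Savkin [5] justified a sliding mode algorithm for a differential drive robot; experiments are reported in [6]. They prove that the robot stays safe, converges to a prescribed distance from the obstacle, and eventually keeps overtaking the nearest boundary point. They do not prove that it ever leaves the obstacle. The failures of termination mentioned in [5] concern maze-like shapes.

The closest global result known to us is due to Matveev, Hoy, and Savkin [7]. Their robot is holonomic and has a panoramic sensor. It drifts in a prescribed direction among sufficiently spaced deforming convex obstacles whenever it is faster than their boundaries. Recent certificates for nonholonomic robots facing maneuvering obstacles [8] address safety.

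These results suggest that any speed advantage should suffice against a single convex obstacle that stays far from the target. For a point target this is false. A convex body can pass a corner around the target much faster than any of its particles moves, and so keep the robot on its far side. We show that the algorithm of [5] overcomes this effect when the speed ratio exceeds $\sqrt{1+\pi^2}$, under the assumptions and tuning stated below (Theorem 1), and that this constant cannot be lowered (Theorem 2). The constant is within 11% of a lower bound valid for all deterministic causal controllers (Theorem 3).

Sufficiency is proved with a Lyapunov function built from a taut string. The matching counterexample uses a finite cascade of vibrations, a device borrowed from Nash's corrugations [9] and Gromov's convex integration [10]. The comparison of angular speeds behind Theorem 3 is in the spirit of the classical "lady in the lake" puzzle; see [11] for games of that kind.

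## 2 System Model and Problem Statement

The position $r\in\mathbb R^2$ and heading $\theta$ of the robot obey
$$\dot r=v\,(\cos\theta,\sin\theta),\qquad \dot\theta=u,\qquad |v|+L|u|\le V .$$
Here $2L$ is the axle length and $V$ is the top speed. The plane contains one compact obstacle $D(t)$. The robot measures $d(t)=\operatorname{dist}(r(t),D(t))$, the rate $\dot d$, and the bearing of a fixed target. We place the target at the origin.

The normal speed of $\partial D(t)$ is at most $w$. The problem is to find how the robot's speed must compare with $w$ for the target to be reached at a finite time $t_f$, while $d$ stays above a margin $d_{\rm safe}>0$.

## 3 The Navigation Algorithm

We recall the algorithm of [5]. Fix $\gamma,\delta>0$ and $d_{\rm av}>d_0>d_{\rm safe}$. Let $\chi(z)$ be the function $\gamma z$ saturated at the levels $\pm v_*$, where $v_*=\gamma\delta$, and put
$$S=\dot d+\chi(d-d_0).$$
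The speed is a smooth function of $d$ with values in $[v_0,V)$. It equals $v_0>0$ for $d\le d_{\rm av}$. There are two modes.

* In *pursuit*, the robot moves straight to the target.
* In *avoidance*, $u=L^{-1}(V-v)\operatorname{sgn}S$, with solutions understood in Filippov's sense.

Avoidance begins when $d\le d_{\rm av}$ and $S\le0$. It ends when the robot points at the target and $S\ge0$. A stay in this mode is called a *maneuver*. The turning radius at speed $v_0$ is
$$R=\frac{Lv_0}{V-v_0}.$$

Two conventions settle the instants at which both switching conditions hold.

**(C1)** A maneuver that begins with $S=0$ is not continued into $S>0$, which is the side where the exit rule applies. Sliding along a repelling part of the surface $S=0$ is dismissed, as in [7].

**(C2)** The exit rule is not skipped: a sliding robot does not turn its heading counterclockwise through the bearing of the target.

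We consider trajectories defined up to arrival or for all $t\geq0$.

## 4 Main Assumptions

As in [5], $D(t)$ is the image of a compact body with smooth boundary under a smooth time-dependent diffeomorphism. At a boundary point, we use the following notation:

* $V_N$ and $V_T$ are the inward normal and tangential components of the particle velocity;
* $A_N$ is the normal component of the particle acceleration;
* $\sigma$ is the normal component of the derivative of the velocity along the boundary;
* $\kappa$ is the curvature.

The first assumption specifies the obstacles under study.

**Assumption 1.** At all times, $D(t)$ is convex, its perimeter is at most $\ell$, $|V_N|\le w$, and $\operatorname{dist}(0,D(t))>d_{\rm av}+R$.

The second collects the maneuverability requirements of [5], with some constants merged. It ensures that the robot can turn fast enough to follow the boundary.

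**Assumption 2.** The quantities $V_N,V_T,A_N,\sigma,\kappa$ are bounded. There are $\lambda_v,\lambda_a\in(0,1)$, $\varepsilon_v>0$, and $d_\pm$ with $d_{\rm safe}<d_-<d_0<d_{\rm av}\le d_+$ such that the following hold.

(i) At all boundary points and times, for all $d\in[d_-,d_+]$ and $|z|\le v_*$, and for both values of $\xi=-V_T\pm\sqrt{v_0^2-(V_N+z)^2}$,
$$|V_N|+v_*\le\lambda_vv_0,\qquad \sqrt{v_0^2-V_N^2}\ge|V_T+d\sigma|+\varepsilon_v,$$
$$\frac{L}{\sqrt{v_0^2-(V_N+z)^2}}\left|A_N+\frac{2\sigma\xi+\kappa\xi^2-d\sigma^2}{1+\kappa d}\right|+v_0\le\lambda_aV .$$

(ii) $\lambda_a+\gamma v_*R\big/\big(v_0^2\sqrt{1-\lambda_v^2}\big)<1$.

(iii) Consider any clockwise motion at speed $v_0$ along a circle of radius $R$ that starts with $d\in[d_0,d_{\rm av}]$. It keeps $d\in[d_-,d_+]$ for one and a half revolutions. At some moment of the last half revolution, the rotation angle of the heading exceeds that of the direction to the nearest obstacle point by at least $2\pi$.

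In [5], (iii) is imposed for the starting distance $d_{\rm av}$. We impose it on $[d_0,d_{\rm av}]$ because the first maneuver may start anywhere in this range. The next statement is [5, Theorem 1 and Lemmas 4–6], with the actual starting distance in the role of $d_{\rm av}$.

**Proposition 1** ([5]). *Let the obstacle be convex and Assumption 2 hold. Suppose that a maneuver begins either with $d\in[d_0,d_{\rm av}]$, or with $S=0$, $d\in[d_-,d_{\rm av}]$, and the obstacle on the left. Then it consists of a clockwise turn with $S<0$, followed by sliding with $S=0$ and the obstacle on the left. The turn may be void and takes at most one and a half revolutions. Throughout the maneuver, $d\ge d_-$.*

Since $S\le0$ during such a maneuver, we also have $d\le d_{\rm av}$ and $v=v_0$.

## 5 Controller Tuning and the Main Results

Put
$$\varphi=\arcsin\frac{w+v_*}{v_0},\qquad \eta=\max\Big\{\arccos\frac{d_-}{d_{\rm av}},\ \frac{5R}{d_-}\Big\}.$$

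**Theorem 1.** *Let Assumptions 1 and 2 hold, and let*
$$v_*<v_0-3w,\qquad 20R\le d_-,\qquad \mu:=v_0\cos(\varphi+\eta)-\pi w>0. \tag{1}$$
*A robot that starts in pursuit with $d>d_{\rm av}$ reaches the target in finite time and keeps $d\ge d_-$. If it ever slides, and $t_0$ is the first time of sliding, then*
$$t_f-t_0\le\frac{|r(t_0)|+\ell+2\pi d_{\rm av}}{\mu}. \tag{2}$$

Conditions (1) can be met whenever $v_0>\sqrt{1+\pi^2}\,w$. During one and a half revolutions, $d$ changes by at most $2R+3\pi Rw/v_0<5R$. So we may take
$$d_{\rm av}=d_0+R,\qquad d_-=d_0-5R,\qquad d_+=d_{\rm av}+5R .$$
As $\delta\to0$ and $d_0/R\to\infty$, we get $\mu\to\sqrt{v_0^2-w^2}-\pi w>0$.

The counterexamples need neither sharp bends, nor large accelerations, nor proximity to the target. Call an obstacle *$\varepsilon$-gentle* if it is smooth, strictly convex, and of bounded perimeter, all its particles are slower than $w$, and at all times
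$$V_T=0,\qquad |A_N|,\ |\sigma|,\ \kappa\le\varepsilon,\qquad \operatorname{dist}(0,D(t))\ge1/\varepsilon .$$
For small $\varepsilon$, such an obstacle satisfies Assumption 1.

**Theorem 2.** *Let $v_0<\sqrt{1+\pi^2}\,w$. For any values of the other controller parameters and any $\varepsilon>0$, there is an $\varepsilon$-gentle obstacle, with $D(t)$ periodic in $t$, that has the following properties.*

*(a) Every sliding motion that starts at $t=0$ near a certain open arc of the curve $d=d_0$, with the obstacle on the left, continues forever and never points at the target.*

*(b) Suppose in addition that*
$$v_*\le v_0/10,\qquad 2\gamma v_*R\le v_0^2(1-v_0/V),\qquad d_0>d_{\rm safe}+5R. \tag{3}$$
*Then Assumption 2 holds. Moreover, there is a nonempty open set of initial positions with $d>d_{\rm av}$ from which pursuit leads to a maneuver that never ends.*

The tuning described after Theorem 1 satisfies (3) for small $\delta$ and large $d_0$. Thus the speed ratio alone separates the two outcomes.

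For the last result, let $x_0\approx0.3432$ be the root of
$$x+\cot x=\pi,\qquad 0<x<\pi/2 .$$
Then $1/\sin x_0\approx2.9717$.

**Theorem 3.** *Let $V<w/\sin x_0$ and $\varepsilon>0$, and let the robot start far enough from the target. Consider any deterministic controller, which may use complete information about the present and past of the obstacle. There is an $\varepsilon$-gentle obstacle, initially disjoint from the robot, such that the robot either enters the obstacle or never reaches the target.*

**Remark 1.** The speed $v_0$ can be taken arbitrarily close to $V$, at the price of larger $R$ and $d_0$. Hence the ratio required by the range-only algorithm exceeds the bound of Theorem 3 by less than 11%. We do not determine the best ratio over all controllers.

**Remark 2.** By reflection, Theorems 1 and 2 also hold for the law with the opposite sign of $u$. Choosing the sign at random for each maneuver, as is done for static mazes in [3], does not restore almost sure arrival. In Theorem 2(b), the first maneuver is already endless for one of the two signs.

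## 6 Proofs of the Results

Put $e(y)=(\cos y,\sin y)$ and $n(y)=(\sin y,-\cos y)$. Then
$$n'=e,\qquad e'=-n,\qquad \langle e(x),n(y)\rangle=\sin(y-x).$$
The support function of the obstacle is $h(y,t)=\max_{X\in D(t)}\langle X,n(y)\rangle$.

We use the following standard facts [12]. The perimeter equals $\int_0^{2\pi}h\,dy$. A periodic function $h$ is a support function if and only if $\rho:=h+h_{yy}\ge0$ in the sense of distributions. For smooth $h$, the boundary point with outer normal $n(y)$ is $hn+h_ye$, the curvature radius there is $\rho$, and the outward normal speed is $h_t$. If $y$ depends on time, this point has velocity
$$h_t\,n+(\rho\dot y+h_{yt})\,e. \tag{4}$$

Let $n(\psi)$ be the outer normal at the obstacle point $r_*$ nearest to the robot, and put $\alpha=\theta-\psi$. The obstacle is on the left when $\cos\alpha>0$. We have
$$d=\max_y\big[\langle r,n(y)\rangle-h(y,t)\big], \tag{5}$$
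with the maximum attained at $y=\psi$. Differentiating these maxima and using $|V_N|\le w$ gives
$$|h(y,t)-h(y,s)|\le w|t-s|,\qquad |\dot d+v\sin\alpha|\le w. \tag{6}$$

### 6.1 Arrival above the critical ratio

In this subsection, the hypotheses of Theorem 1 hold. Before the first maneuver, $S>0$ whenever $d\le d_{\rm av}$, and so $d\ge d_0$. If no maneuver occurs, there is nothing more to prove. Otherwise Proposition 1 provides $t_0$.

Choose continuous branches of $\theta$ and $\psi$ with $|\alpha(t_0)|<\pi/2$. Let $t_1\le\infty$ be the first later time at which either $r=0$ or $|\alpha|=\pi/2$. Proposition 1 applies to every maneuver in $[t_0,t_1)$, and $d$ increases in pursuit whenever $d<d_0$. Hence $d\ge d_-$ on this interval.

**Lemma 1.** *On $[t_0,t_1)$, we have $\alpha\le\varphi$ in pursuit and $-\varphi\le\alpha\le\varphi+5R/d_-$ in avoidance. If $t_1<\infty$ and $r(t_1)\ne0$, then from $t_1$ on the robot goes straight to the target, with $d$ increasing.*

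*Proof.* Suppose that the robot covers a straight segment of length $x$ between times $s$ and $t$. Then $t-s\le x/v_0$. Taking $y=\psi(t)$ in (5) at time $s$, we obtain
$$d(t)\le d(s)+x\big(w/v_0-\sin\alpha(t)\big). \tag{7}$$

By (6), $S\le0$ implies $\alpha\ge-\varphi$, and $S\ge0$ implies $\alpha\le\varphi$. It remains to bound $\alpha(t)$ from above when $S(t)<0$.

Suppose first that $d(t)\ge d_{\rm av}$. Then $\dot d(t)<0$. So there is $s\in[t_0,t)$ with $d(s)=d_{\rm av}$ and $d>d_{\rm av}$ on $(s,t)$. The motion is straight there, and (7) gives $\sin\alpha(t)\le w/v_0$.

Now suppose that $d(t)<d_{\rm av}$. The robot has then been turning clockwise since a time $s$ covered by the previous cases, so $\alpha(s)\le\varphi$. The length $x=v_0(t-s)$ of the turn is at most $3\pi R<d_-/2$. Put $\Delta\psi=\psi(t)-\psi(s)$. Since $r_*(t)\in D(t)$ and $d$ is $(v_0+w)$-Lipschitz on $[s,t]$,
$$d(t)\cos\Delta\psi\ \ge\ \langle r(t),n(\psi(s))\rangle-h(\psi(s),t)\ \ge\ d(t)-2(v_0+w)(t-s).$$
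Thus $1-\cos\Delta\psi\le4x/d_-<2$, and by continuity $|\Delta\psi|<\pi$. Consequently,
$$|\Delta\psi|\le\pi\sqrt{2x/d_-}\le\frac xR+\frac{\pi^2R}{2d_-}.$$
The heading has decreased by $x/R$, and so $\alpha(t)\le\varphi+5R/d_-$.

By (1), $\varphi+\eta<\pi/2$. So if $t_1<\infty$ and $r(t_1)\neq0$, then $\alpha(t_1)=-\pi/2$, and the robot is in pursuit along $n(\psi(t_1))$. After a further straight run of length $x$, (5) gives $d\ge d(t_1)+x(1-w/v_0)$. Comparison with (7) yields $-\sin\alpha\ge1-2w/v_0$. Hence $\dot d\ge v_0-3w>v_*$, so $S$ stays positive and pursuit continues. ∎

Fix $b\in(0,d_-)$ and let $K(t)$ be the closed $b$-neighborhood of $D(t)$. Its support function is $k=h+b$, and its perimeter is $P=\operatorname{Per}D+2\pi b$. Define $\eta_b$ and $\mu_b$ like $\eta$ and $\mu$, with $\arccos(b/d_{\rm av})$ in place of $\arccos(d_-/d_{\rm av})$. We take $b$ so close to $d_-$ that $\mu_b>0$.

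The distance to $D(t)$ is a convex function. Therefore Assumption 1 implies the following.

$(*)$ If $d\le d_{\rm av}$, no segment from $r$ to a point of $K$ contains the target.

The sets $\{y:k(y)<\langle r,n(y)\rangle\}$ and $\{y:k(y)<0\}$ are open arcs shorter than $\pi$. Let $\tau$ be the upper end of the first and $m$ the lower end of the second, so that
$$k(\tau)=\langle r,n(\tau)\rangle,\qquad k(m)=0. \tag{8}$$
Geometrically, $e(\tau)$ points along a tangent from the robot to $K$, and $e(m)$ along a tangent from $K$ to the target. Both tangents have $K$ on the left.

The one-sided $y$-derivatives of $k-\langle r,n\rangle$ at $\tau$ and of $k$ at $m$ are, up to sign, lengths of tangent segments. They are bounded away from zero, so $\tau$ and $m$ are locally Lipschitz in time.

The function $k(y)-\langle r,n(y)\rangle$ is negative at $\psi$ and is at least $b-d\cos(y-\psi)$. We may therefore choose the branch of $\tau$ with $\psi<\tau\le\psi+\arccos(b/d)$. Lemma 1 then gives
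$$|\theta-\tau|\le\varphi+\eta_b\ \text{ in avoidance},\qquad \theta-\tau<\varphi\ \text{ in pursuit}. \tag{9}$$

Define the bearing $\beta$ by $r=-|r|e(\beta)$ and $\theta-\beta\in(-2\pi,0]$. In pursuit, $\theta=\beta$. During a turn, $|r|>R$ by Assumption 1, and so $\theta-\beta$ decreases. Together with (C2), this shows that $\theta-\beta$ never crosses $0$ upwards. Hence $\beta$ is continuous except at isolated *resets*, when $\theta-\beta$ reaches $-2\pi$ and $\beta$ drops by $2\pi$.

**Lemma 2.** *On $[t_0,t_1)$, $m-\beta\notin\pi+2\pi\mathbb Z$. For the branch of $m$ with $|m-\beta|<\pi$, the following hold.*

*(a) If $\tau'\in\tau+2\pi\mathbb Z$ and $\tau'\le m$, then $\tau'\le\beta$.*

*(b) If $d\le d_{\rm av}$ and $\tau\ge m$, then $\tau\ge\beta$.*

*Proof.* Suppose that $m\equiv\beta+\pi$ modulo $2\pi$. Then the target lies between $r$ and a point of $K$. By $(*)$, the robot is in pursuit, so $n(m)=-n(\theta)$. By (8), $\langle X,n(\theta)\rangle\ge0$ for all $X\in K$. This contradicts $\langle r_*,n(\theta)\rangle=-d\cos\alpha<0$.

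If $\tau'=m$, the two tangents coincide and the target lies ahead of the robot on this line. Then $\tau'=\beta$. So only strict inequalities need to be considered.

(a) Suppose that $\beta<\tau'<m$. Then $k(\tau')=-|r|\sin(\tau'-\beta)<0$. However, $k\ge0$ on $[m-\pi,m]$.

(b) Suppose that $m<\tau<\beta$. Then $k(\tau)>0$, so the arc where $k<0$ lies in $(m,\tau)$. This arc contains an angle $y$ with $h(y)=-\operatorname{dist}(0,D)$. Since $\langle r,n(y)\rangle=|r|\sin(\beta-y)>0$, formula (5) gives $d>\operatorname{dist}(0,D)>d_{\rm av}$, a contradiction. ∎

With these branches, define
$$\mathcal L=\begin{cases}|r|,& m-\tau\le0,\\[2pt] \displaystyle\int_\tau^m k\,dy-\langle r,e(\tau)\rangle,&0\le m-\tau\le2\pi,\\[6pt] |r|+P,& m-\tau\ge2\pi,\end{cases}
\qquad \Psi=\mathcal L+\frac{\ell-\operatorname{Per}D}{2}.$$
The expressions agree where the cases overlap, since $r=-|r|e(\tau)$ there.

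The middle expression is the length of a string that runs from the robot along the first tangent, around $K$, and along the second tangent to the target. Thus $\Psi\ge\mathcal L\ge|r|$. In the middle case, we also have for every $X\in K$
$$\mathcal L=\int_\tau^m\big(k-\langle X,n\rangle\big)dy+\langle X-r,e(\tau)\rangle-\langle X,e(m)\rangle\le P+|X-r|+|X|. \tag{10}$$
The final bound in (10) clearly holds in the other two cases as well.

**Lemma 3.** *On $[t_0,t_1)$, the function $\Psi(t)+\mu_bt$ does not increase.*

*Proof.* Between resets, $\Psi$ is locally Lipschitz.

Consider first the case $0<m-\tau<2\pi$. By (8), the partial derivatives of the string length with respect to $\tau$ and $m$ vanish. So replacing $\tau(s),m(s)$ by $\tau(t),m(t)$ changes $\mathcal L(s)$ by $O(|s-t|^2)$, and we may differentiate with these angles frozen. Up to a constant,
$$\Psi=\frac12\int_\tau^mk\,dy-\frac12\int_m^{\tau+2\pi}k\,dy-\langle r,e(\tau)\rangle .$$
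By (6), $\dot\Psi\le\pi w-v\cos(\theta-\tau)$ almost everywhere in this case. In pursuit, Lemma 2(a) gives $\tau\le\beta=\theta$. So (9) yields $|\theta-\tau|\le\varphi+\eta_b$ in both modes, and $\dot\Psi\le-\mu_b$.

In the other two cases, $\Psi=|r|\mp P/2+\text{const}$. Hence $\dot\Psi\le\pi w-v\cos(\theta-\beta)$ almost everywhere on the corresponding sets of times. In pursuit the cosine equals $1$. In avoidance, Lemma 2 gives
$$\theta\le\beta\le\tau\ \text{ if } m-\tau\le0,\qquad \tau\le\beta-2\pi<\theta\ \text{ if } m-\tau\ge2\pi .$$
By (9), $\cos(\theta-\beta)\ge\cos(\varphi+\eta_b)$, and again $\dot\Psi\le-\mu_b$.

It remains to consider a reset. At that instant $d\le d_{\rm av}$, and $m-\tau$ drops by $2\pi$. If its new value lies outside $(0,2\pi)$, then $\mathcal L$ clearly does not increase.

Otherwise, the old value of $\mathcal L$ is $|r|+P$. For the new branches, Lemma 2(a) gives
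$$\psi<\tau\le\beta=\theta<\psi+\pi/2 .$$
The robot sees points of $K$ in the directions $\tau$ and $\psi+\pi/2$. By convexity, the ray from $r$ towards the target meets $K$ at some point $X$. By $(*)$, this point lies between $r$ and the target. Now (10) bounds the new value of $\mathcal L$ by $|r|+P$. ∎

*Proof of Theorem 1.* Apply (10) at $t_0$, with $X$ the point of $K$ nearest to the robot. This gives
$$\Psi(t_0)\le|r(t_0)|+2(d_{\rm av}-b)+2\pi b+\ell\le|r(t_0)|+\ell+2\pi d_{\rm av}.$$
By Lemma 3, $t_1$ is finite and $|r(t_1)|\le\Psi(t_0)-\mu_b(t_1-t_0)$. By Lemma 1, the rest of the trip is safe and takes at most $|r(t_1)|/v_0\le|r(t_1)|/\mu_b$. Thus $t_f-t_0\le\Psi(t_0)/\mu_b$. Letting $b\to d_-$ proves (2). ∎

### 6.2 Obstacles that are never passed

Both counterexamples start from a cam-shaped body with a corner opposite the target.

**Lemma 4.** *For every $\varepsilon>0$, there are $a_0\in(0,0.4)$ with $|a_0-x_0|<\varepsilon$ and a smooth even support function $H$ such that*
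$$H(x)=\cos x\ \text{ for }|x|\le a_0,\qquad |H'|<\sin x_0+\varepsilon,\qquad H(\pi)<0 .$$
*Moreover, $H<1.01$ everywhere and $H>0.86$ on $[-\frac12,\frac12]$.*

*Proof.* Take $a$ slightly above $x_0$. Then $a_1:=a+\cot a\in(\pi/2,\pi)$. Define an even $2\pi$-periodic function by
$$H_a(x)=\begin{cases}\cos x,&0\le x\le a,\\ \cos a-(x-a)\sin a,&a\le x\le a_1,\\ -\sin a\,\sin(x-a_1),&a_1\le x\le\pi .\end{cases}$$
It is $C^1$ except at $\pi$, where its derivative jumps upwards, and $H_a+H_a''\ge0$ on each piece. So it is a support function. Furthermore, $|H_a'|\le\sin a$, $H_a\le1$, $H_a(\pi)<0$, and $H_a\ge\cos\frac12>0.87$ on $[-\frac12,\frac12]$.

Convolve $H_a$ with a narrow smooth even probability kernel. On an interval slightly smaller than $[-a,a]$, this multiplies $\cos x$ by a factor close to $1$. Dividing by that factor gives $H$. ∎

We shall also use, for $0<a<\frac12$, a smooth $2\pi$-periodic function $G_a$ that vanishes on $[-a,a]$ and has $G_a+G_a''>0$ on the rest of the circle. To obtain it, take a smooth even periodic $f\ge0$ that vanishes exactly on this arc and satisfies $\int_0^{2\pi}f\cos x\,dx=0$. Then put $G_a(x)=\int_0^xf(s)\sin(x-s)\,ds$.

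Decreasing $w$ only strengthens Theorem 2. Until the end of its proof, we therefore choose the units and $w$ so that
$$w=1,\qquad 3.2<v_0<\sqrt{1+\pi^2}.$$

Let $0<a<\frac12$ and $3<c<\pi$. An *$(a,c)$-guard* is a triple of smooth functions $h(y,t)$, $g(t)\in\mathbb R^2$, $\vartheta(t)$ with the three properties below. The functions $h$, $g$, and $\vartheta-\Omega t$ are required to have period $T=2\pi/\Omega$ in time, where $\Omega>0$ is fixed.

**(G1)** $|h_t|<1$ everywhere.

**(G2)** $h(y,t)=\langle g(t),n(y)\rangle$ on the *window* $|y-\vartheta(t)|\le a$, and $\rho>0$ on the rest of the circle.

**(G3)** $a+p\cos a>c$, where $\dot g=p\,e(\vartheta)+q\,n(\vartheta)$.

Thus a guard is a convex body with a moving corner $g$. We shall narrow the window while almost preserving $c$. For a narrow window, (G3) says that the tangential speed of the corner is nearly $c$ or more.

On the window, (G2) gives
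$$h_t(\vartheta+x,t)=\langle\dot g,n(\vartheta+x)\rangle=p\sin x+q\cos x .$$
Hence $(p,q)$ lies in the open triangle
$$\Lambda=\{(p,q):\ a+p\cos a>c,\ \ p\sin a+|q|\cos a<1\}.$$
Its vertices are
$$U_0=\Big(\frac1{\sin a},0\Big),\qquad U_\pm=(p_c,\pm Q),\qquad\text{where}\quad p_c=\frac{c-a}{\cos a},\quad Q=\frac{1-p_c\sin a}{\cos a}.$$
Since $\Lambda$ is nonempty, $c<a+\cot a$. Also, $2.5<p_c<3.6$ and $0<Q<1$. For $(p,q)\in\Lambda$, the function $p\sin x+|q|\cos x$ therefore increases on $[0,a]$, and so
$$|p\sin x+q\cos x|<1\qquad\text{for } (p,q)\in\Lambda,\ |x|\le a. \tag{11}$$

Let $\Gamma\subset\mathbb R^3$ be the broken line with consecutive vertices $(U_-,-1)$, $(U_0,-1)$, $(U_0,1)$, $(U_+,1)$.

**Lemma 5.** *Given an $(a,c)$-guard $(h,g,\vartheta)$ and $\varepsilon>0$, there are an $(a,c)$-guard $(\tilde h,\tilde g,\vartheta)$ and a smooth $T$-periodic function $z(t)\in[-1,1]$ such that $(\tilde p,\tilde q,z)$ is always within $\varepsilon$ of $\Gamma$. Moreover, $|\tilde h-h|<\varepsilon$ everywhere, and $\tilde h=h$ outside the arc $|y-\vartheta|\le a+\varepsilon$.*

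*Proof.* Choose $\hat U_0,\hat U_\pm\in\Lambda$ within $\varepsilon/2$ of the vertices, so that the compact curve $(p(t),q(t))$ lies inside their triangle. Its barycentric coordinates $\lambda_0(t),\lambda_\pm(t)$ are smooth and at least $8\varsigma$ for some $\varsigma>0$.

On the circle $s\in\mathbb R/\mathbb Z$, consider three functions:

* the indicator of the arc of length $\lambda_-$ centered at $0$;
* the indicator of the arc of length $\lambda_+$ centered at $\frac12$;
* the function equal to $-1$ on the arc of length $\lambda_-+\lambda_0/2$ centered at $0$, and to $1$ elsewhere.

Convolve them with a smooth probability kernel supported in $[-\varsigma,\varsigma]$. The results $f_-,f_+,Z$ are smooth in $(t,s)$. The mean of $f_\pm$ over $s$ is $\lambda_\pm$, and $Z=\pm1$ wherever $f_\pm>0$. Put
$$W(t,s)=\hat U_0+f_-(\hat U_--\hat U_0)+f_+(\hat U_+-\hat U_0).$$
Then $(W,Z)$ is within $\varepsilon/2$ of $\Gamma$. We regard $W$ as a planar vector by means of the frame $e(\vartheta(t)),n(\vartheta(t))$. Its mean over $s$ is $\dot g(t)$.

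For a large $\nu$ with $\nu T\in\mathbb Z$, set
$$\Xi(t)=\frac1\nu\int_0^{\nu t}\big[W(t,s)-\dot g(t)\big]ds .$$
This function is $T$-periodic, and uniformly in $t$,
$$\Xi=O(1/\nu),\qquad \dot\Xi=W(t,\nu t)-\dot g+O(1/\nu).$$

By (11) and compactness, there is $\varsigma'\in(0,\varepsilon/2)$, independent of $\nu$, such that for all $t$ and $s$,
$$\big|\langle W(t,s),n(y)\rangle+h_t-\langle\dot g,n(y)\rangle\big|\le1-\varsigma'\qquad\text{if }|y-\vartheta|\le a+2\varsigma'.$$
Let $\zeta(x)\in[0,1]$ be a smooth cutoff on the circle, equal to $1$ for $|x|\le a+\varsigma'$ and to $0$ for $|x|\ge a+2\varsigma'$. Define
$$\tilde g=g+\Xi,\qquad \tilde h=h+\zeta(y-\vartheta)\langle\Xi,n(y)\rangle,\qquad z(t)=Z(t,\nu t).$$
Then
$$\tilde h_t=(1-\zeta)h_t+\zeta\big[\langle W,n\rangle+h_t-\langle\dot g,n\rangle\big]+O(1/\nu),$$
which gives (G1) for large $\nu$.

For $|y-\vartheta|<a+\varsigma'$, the perturbation is a translation and leaves $\rho$ unchanged. Elsewhere, $\rho$ has a positive lower bound and changes by $O(1/\nu)$. This gives (G2). Property (G3) and the remaining claims follow from $\dot{\tilde g}=W+O(1/\nu)$ and $\Xi=O(1/\nu)$. ∎

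The next lemma is the key step: narrowing the window by $\Delta$ costs only $O(\Delta^2)$.

**Lemma 6.** *Let an $(a,c)$-guard be given. Suppose that $0<\Delta<a$, $\Delta\le a+\cot a-c$, and $c-4\Delta^2>3$. Then there is an $(a-\Delta,\,c-4\Delta^2)$-guard whose window lies in the old one. Its support function is obtained by applying Lemma 5 with arbitrarily small $\varepsilon$ and adding a function of arbitrarily small $C^2$ norm.*

*Proof.* Apply Lemma 5, and put $a'=a-\Delta$ and $\vartheta'=\vartheta-\Delta z$. Add to $\tilde h$ a small positive multiple of $G_{a'}(y-\vartheta'(t))$. This ensures (G2) for the new window and preserves (G1).

The left-hand side of the new condition (G3) is $C(\tilde p,\tilde q,z)$, where
$$C(p,q,z)=a'+\big[p\cos(\Delta z)+q\sin(\Delta z)\big]\cos a' .$$
It suffices to show that $C>c-4\Delta^2$ on $\Gamma$.

On the middle segment of $\Gamma$,
$$C\ge a'+\frac{\cos\Delta\cos a'}{\sin a}\ge a-\Delta+\cot a\ge c .$$
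At the ends of $\Gamma$, we use $c=a+p_c\cos a$ and $\cos a=\cos a'\cos\Delta-\sin a'\sin\Delta$ to get
$$C(U_\pm,\pm1)-c=-\Delta+\sin\Delta\,\big(p_c\sin a'+Q\cos a'\big).$$
Since $p_c\sin a+Q\cos a=1$, the last bracket is at least $1-p_c\Delta$. Therefore
$$C(U_\pm,\pm1)-c\ge-\Delta^3/6-p_c\Delta^2>-4\Delta^2 .$$
Finally, $C$ is affine along the first and last segments of $\Gamma$. ∎

We now obtain a boundary arc whose front end outruns the robot and whose rear end lags behind it.

**Lemma 7.** *There are a smooth $T$-periodic support function $h$ with $|h_t|<1$ and $\rho>0$, and smooth angles $\psi_-(t)<\psi_+(t)$ with $\psi_\pm-\Omega t$ of period $T$, such that:*

*(a) $\max_t\min_yh<0$, $h<1.05$ everywhere, and $h>0.85$ for $\psi_-\le y\le\psi_+$;*

*(b) $\pm\big[\rho\dot\psi_\pm+h_{yt}-\sqrt{v_0^2-h_t^2}\,\big]>0$ at $y=\psi_\pm(t)$.*

*Proof.* Fix $c_0$ with $3<\sqrt{v_0^2-1}<c_0<\pi$. Take $H$ and $a_0$ from Lemma 4, and put $\Omega=1/(\sin x_0+\varepsilon)<3$. As $\varepsilon\to0$,
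$$a_0+\Omega\cos a_0\to x_0+\cot x_0=\pi .$$
So for small $\varepsilon$ and then small $\varepsilon'>0$, the triple
$$h=(H+\varepsilon'G_{a_0})(y-\Omega t),\qquad g=n(\Omega t),\qquad\vartheta=\Omega t$$
is an $(a_0,c_0)$-guard.

Let $\Delta=a_0/J$ for a large integer $J$, and apply Lemma 6 successively $J-1$ times. Its hypotheses persist, because $a+\cot a-c$ increases at each step and the total loss in $c$ is less than $4a_0\Delta$. We obtain a $(\Delta,c_1)$-guard with $c_0-4a_0\Delta<c_1\le c_0$.

Consider the triangle $\Lambda$ of this guard. Its side $U_\pm U_0$ lies on a line whose point nearest to the origin is $(\sin\Delta,\pm\cos\Delta)$. Since $\sin\Delta<2.5$, the norm on this side is smallest at $U_\pm$. As $J\to\infty$,
$$|U_\pm|\to\sqrt{c_0^2+1}>v_0 .$$
So for large $J$, one more application of Lemma 5 gives a guard with $|\dot g|>v_0$ and $p>0$ at all times.

Add a small constant $\varepsilon''>0$ to $h$, so that $\rho>0$ everywhere, and put $\psi_+=\vartheta$. The boundary point with normal $n(\psi_+)$ is $g+\varepsilon''n(\psi_+)$. For small $\varepsilon''$, its speed still exceeds $v_0$ and its tangential velocity is still positive. By (4), this proves (b) for $\psi_+$.

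Put $\psi_-=\Omega t-\frac12$. All the windows lie in $|y-\Omega t|\le a_0<0.4$, and only finitely many changes were made. We may therefore arrange that $h$ is arbitrarily close to $H(y-\Omega t)$ uniformly, and also in the $C^2$ norm near $y=\psi_-$. Then (a) follows from Lemma 4.

For the rotating cam $H(y-\Omega t)$, the boundary point with normal $n(\psi_-)$ has speed at most $1.01\,\Omega<3.03<v_0$. Its speed remains below $v_0$ for $h$. By (4), this proves (b) for $\psi_-$. ∎

*Proof of Theorem 2.* Take $h$ from Lemma 7. Extend the boundary velocity $h_tn$ constantly along the normals to a thin collar, and cut it off. This gives a smooth periodic vector field $F(X,t)$ with compact support and $|F|<1$. Its flow carries the bodies with support functions $h(\cdot,t)$ into one another.

For large $M$, let $D(t)$ have the support function $Mh(y,t/M)$ and the particle velocity $F(X/M,t/M)$. Then $V_T=0$, and $A_N,\sigma,\kappa$ are $O(1/M)$. By Lemma 7(a), the distance to the target is at least a constant multiple of $M$. So the obstacle is $\varepsilon$-gentle for large $M$.

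Below, $h$ and its derivatives are evaluated at $(\psi,t/M)$. As in (4),
$$\dot r=(h_t+\dot d)\,n(\psi)+\big[(M\rho+d)\dot\psi+h_{yt}\big]e(\psi). \tag{12}$$
In particular, $\dot\psi=O(1/M)$ along every motion outside the obstacle.

Say that the robot is *in the trap* if $\psi_-(t/M)<\psi<\psi_+(t/M)$. In the trap, Lemma 7(a) gives $\langle r,n(\psi)\rangle=Mh+d>0.8|r|$. Hence
$$\sin\alpha>0.8\quad\text{whenever the robot is in the trap and points at the target.} \tag{13}$$

(a) In sliding with the obstacle on the left, (12) becomes
$$(\rho+d/M)\,M\dot\psi=\sqrt{v_0^2-(h_t+\dot d)^2}-h_{yt},\qquad \theta=\psi-\arcsin\frac{h_t+\dot d}{v_0}.$$
Along such a motion, $|d-d_0|$ and $|\dot d|$ do not increase, and $|\ddot d|\le\gamma|\dot d|$.

Choose $\varepsilon_1\in(0,v_0/10)$ small and then $M$ large. For $|\dot d|\le\varepsilon_1$ and $d\le d_{\rm av}$, the first equation and the strict inequalities of Lemma 7(b) show that the robot cannot leave the trap. The second equation gives
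$$|\dot\theta|=O(1/M)+O(\gamma\varepsilon_1)<v_0/R,$$
so sliding persists. Finally, $|\sin\alpha|\le(1+\varepsilon_1)/v_0<\frac12$. By (13), the robot never points at the target.

(b) Take $d_-=d_0-5R$, $d_+=d_{\rm av}+5R$, $\lambda_v=\frac12$, and $\lambda_a$ slightly above $v_0/V$. For large $M$, parts (i) and (ii) of Assumption 2 follow from (3), since $V_T=0$ and $A_N,\sigma,\kappa=O(1/M)$. Part (iii) holds because, in one and a half revolutions, $d$ changes by at most $2R+3\pi R/3.2<5R$ and $\psi$ changes by $O(1/M)$.

Let the robot start in pursuit with $d\in(d_{\rm av},d_{\rm av}+R)$ and with $\psi$ in the open middle third of $(\psi_-(0),\psi_+(0))$. For large $M$, it stays in the trap during any time interval fixed in advance.

By (6) and (13), $\dot d\le1-0.8v_0<-v_*$ in pursuit. So a maneuver begins at $d=d_{\rm av}$. By Proposition 1, the robot turns and then slides. It is not released during the turn, where $S<0$. It is not released while sliding in the trap either, since there $|\sin\alpha|\le(1+v_*)/v_0<\frac12$.

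The equation $\dot d=-\chi(d-d_0)$ gives $|\dot d|\le\varepsilon_1$ after a time bounded independently of $M$. From then on, the argument of (a) applies. ∎

*Proof of Theorem 3.* By Lemma 4, choose $H$ with $V\max|H'|<w$. Add a small positive constant, keeping $H(\pi)<0$ and $H<2$. The resulting body is smooth and strictly convex, and it contains $n(0)$ in its interior. Hence its interior contains $n(x)$ for all $|x|\le\varsigma$, with some $\varsigma>0$.

Let $M$ be large and $|r(0)|>2M$. Write $r=|r|\,n(\varpi)$ with $\varpi$ continuous. Extend $\varpi$ as a constant for $t<0$, and also after the first time, if any, at which $|r|=M$. Then $|\dot\varpi|\le V/M$.

Let $\vartheta(t)$ be the average of $\varpi(t-Ms)$ against a fixed smooth probability kernel with compact support in $0<s<\varsigma/V$. Then
$$|\vartheta-\varpi|\le\varsigma,\qquad|\dot\vartheta|\le V/M,\qquad \ddot\vartheta=O(1/M^2).$$
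Let $D(t)$ have the support function $MH(y-\vartheta(t))$. The angle $\vartheta$ depends on the robot's motion with a positive delay. So a deterministic causal controller determines both motions step by step, and $D(t)$ is a definite function of time.

The normal speed of $\partial D(t)$ is at most $V\max|H'|<w$. Let the boundary particles move along the normals, as in the proof of Theorem 2. The obstacle is then $\varepsilon$-gentle for large $M$.

To reach the target, the robot must cross the circle $|r|=M$. At the first such moment, $r=Mn(\varpi)$ with $|\varpi-\vartheta|\le\varsigma$. This point is interior to $D(t)$. ∎
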